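# INFERENCE AND DISCLOSURE FOR THE MULTIVARIATE REGRESSION MODEL UNDER REPEATED SYNTHESIS: WHAT AFFINE-EQUIVARIANT SAMPLING CANNOT HIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the normal multivariate regression model with $m\ge2$ responses, $p$ covariates and $n\ge m+p$ records. We determine how much can be concealed by a synthesizer that commutes with affine changes of the responses and releases nondegenerate data. Plug-in Sampling and Fixed-Posterior Predictive Sampling (FPPS) are of this kind. Every such release, however noisy, yields an exact draw of the flag of subspaces spanned by $m-1$ independent error vectors from the population. If $n-p\ge 2m-1$, nothing more is forced: repeated FPPS with prior $|\Sigma|^{-1}$ reduces to this flag, in total variation at each parameter value. Under the prior $|\Sigma|^{-\alpha/2}$ with $n-p+\alpha>2m$, the coefficients of exactly $\#\{1\le j\le m:2j<\alpha\}$ combinations of the responses also survive repeated single imputation, and we find their law in closed form. For any sequence of equivariant synthesizers that use only the sufficient statistics, one series decides whether the shape of the released covariance matrix reduces to the flag. Finally, when $(m+p)/n\to0$, the least average mutual information between a record and an equivariant release is $(1+o(1))\,m(m^2-1)/(12n^2)$.

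**AMS Subject Classification:** 62H10, 62B15, 62J05, 62D99, 60B15, 60B20.

## 1. INTRODUCTION

An agency that replaces confidential values by synthetic ones gives up accuracy in return for protection. The proposal is due to Little [11] and Rubin [18], and Reiter [16] supplied large-sample methods for partially synthetic data. Klein and Sinha [10] obtained exact procedures for a single synthetic dataset. Moura, Klein, Coelho and Sinha [12] extended these to multivariate regression and introduced Fixed-Posterior Predictive Sampling (FPPS). In their comparison with Plug-in Sampling, the extra posterior draw lowered the disclosure risk and enlarged the confidence sets. This raises the question of how far the exchange can be taken.

One could add further layers of randomness, for example by synthesizing the synthetic data again. With a proper prior, an ergodic chain of this kind forgets its origin (Griffiths and Kalish [8]). Repeated Plug-in Sampling is now studied under the name of model collapse. For normal data the fitted covariance matrix is known to degenerate [1, 19], and there are results on the speed of collapse [20] and on growing sample sizes [24]. A Markov chain view is taken in [23]. Our question is different: what could the best possible analyst, or intruder, still recover?

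This paper has two objectives. The first is to identify the information that no affine-equivariant synthesizer can remove, and to measure the resulting disclosure. The second is to identify exactly what remains after many generations of Plug-in Sampling or FPPS. For $n-p\ge2m-1$ the two questions meet, because repeated FPPS with a suitable prior attains the general lower bound in the limit.

We use the model
$$Y=B'X+\mathbb E. \tag{1.1}$$
Here $Y=(y_1,\dots,y_n)$ is $m\times n$ and confidential, and $X$ is $p\times n$, public and of rank $p$. The columns of $\mathbb E$ are independent $N_m(0,\Sigma)$. Throughout, $m\ge2$ and $\nu=n-p\ge m$. The sufficient statistics are
$$\hat B=(XX')^{-1}XY',\qquad R=R(Y)=(Y-\hat B'X)(Y-\hat B'X)'.$$

A *synthesizer* is a Markov kernel taking data $Y$ with nonsingular $R(Y)$ to data $W$ with a public design $X^*$ of rank $p$. We require $R(W)$ to be almost surely nonsingular. A release of $M$ imputations has $X^*=(X,\dots,X)$.

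- The synthesizer is *(affine-)equivariant* if, for all nonsingular $A$ and all $C$, its output at $AY+CX$ is distributed as $AW+CX^*$.
- It is *summary-based* if it depends on $Y$ only through $(\hat B,R)$.

Plug-in Sampling draws $W$ from (1.1) with parameters $(\hat B,R/\nu)$. Posterior Predictive Sampling (PPS) with prior $|\Sigma|^{-\alpha/2}$ uses instead
$$\tilde\Sigma^{-1}\sim W_m(R^{-1},\kappa),\qquad \tilde B\mid\tilde\Sigma\sim N_{pm}\big(\hat B,\tilde\Sigma\otimes(XX')^{-1}\big),\qquad \kappa=\nu+\alpha-m-1, \tag{1.2}$$
which requires $\nu+\alpha>2m$. PPS redraws (1.2) for each imputation and FPPS draws it once, so the two agree for $M=1$. All three methods are equivariant and summary-based.

Our tools come from random walks on groups, and several ingredients are classical.

- The flag distribution and its mean value property are those of Furstenberg's Poisson formula [6]. Its first component is the angular Gaussian law studied by Tyler [22].
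- For identically distributed steps, limit theorems for products of matrices go back to Tutubalin [21], and the Poisson boundary was described by Raugi [15]. That theory predicts the form of Theorem 3.1, which we prove directly. The exponents are computed as in Newman [14].
- When all exponents are negative, the law of the matrix $\Gamma$ in Theorem 3.2 is the discrete matrix Dufresne identity of Arista, Bisi and O'Connell [2]. Its scalar form is due to Chamayou and Letac [4], and its Brownian form to Rider and Valkó [17]. Grabsch and Texier [7] found a related sequence of transitions in a continuous-time model.
- The lower bound in Theorem 4.1 uses a score argument of the kind developed for private estimation [3, 9]. Those bounds assume an accurate estimator, whereas ours assumes no accuracy.

To our knowledge, the new results are the exact limit on protection (Corollary 3.3 and Theorem 4.1), the criterion for arbitrary non-identical steps (Theorem 2.2), and the joint law in Theorem 3.2, including the case of exponents of both signs.

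Section 2 treats arbitrary equivariant synthesizers. Section 3 treats repeated Plug-in Sampling and FPPS. Section 4 measures the unavoidable disclosure, and Section 5 concludes. The theorems are proved in Appendix A, using four lemmas from Appendix B. We write $\mathcal L(\cdot)$ for a law and $\|\cdot\|_{TV}$ for total variation distance.

## 2. ANALYSIS FOR ARBITRARY EQUIVARIANT SYNTHESIZERS

The *flag* of a nonsingular $m\times m$ matrix $G$ is the chain $E_1\subset\dots\subset E_{m-1}$, where $E_j$ is the span of the first $j$ columns. Let $\mathcal F_\Sigma$ be the law of the flag when the columns are independent $N_m(0,\Sigma)$.

Almost every $G$ factors uniquely as a unit lower triangular matrix $N$ times an upper triangular matrix. The flag and $N$ determine each other, and we identify them. Row $i$ of $I-N^{-1}$ is the regression of coordinate $i$ on the earlier coordinates that fits the first $i-1$ columns of $G$ exactly.

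We use matching coordinates for a dataset:
$$R=ND^2N',\qquad \beta=N^{-1}\hat B', \tag{2.1}$$
with $N$ unit lower triangular and $D=\mathrm{diag}(d_1,\dots,d_m)$ positive. They describe the least squares regression of response $i$ on the covariates and the earlier responses. Row $i$ of $\beta$ holds the coefficients of the covariates, row $i$ of $I-N^{-1}$ holds those of the earlier responses, and $d_i^2$ is the residual sum of squares.

### 2.1. A SINGLE RELEASE

Given a release $W$, let the user draw a flag $\mathfrak f$ from $\mathcal F_{R(W)}$. This needs no knowledge of how $W$ was produced. For every equivariant synthesizer we obtain the following.

1. The flag $\Sigma^{-1/2}\mathfrak f$ is uniformly distributed. It is thus a pivot whose law does not depend on $n$, $M$, the prior or the method.
2. Locally, $\mathfrak f$ carries as much information on the shape of $\Sigma$ as $m(m+1)/\{3(m+2)\}$ real error vectors, which is about $m/3$.
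3. If the synthesizer is summary-based, the same statements hold given $Y$, with the confidential matrix $R(Y)$ in place of $\Sigma$.

These results follow from the next theorem.

**Theorem 2.1.** *Under (1.1), for every equivariant synthesizer, $\mathfrak f\sim\mathcal F_\Sigma$. If the synthesizer is also summary-based, then $\mathfrak f\mid Y\sim\mathcal F_{R(Y)}$ for every $Y$ with nonsingular $R(Y)$. For symmetric $H$ with $\operatorname{tr}H=0$, the Fisher information of the flag along $\Sigma^{1/2}(I+\varepsilon H)\Sigma^{1/2}$ at $\varepsilon=0$ is*
$$\frac{m(m+1)}{3(m+2)}\cdot\frac{\operatorname{tr}H^2}{2}.$$

*Proof.* See Appendix A. ∎

**Remark 2.1.** The flag says nothing about $B$ or the scale of $\Sigma$. By Lemma B.1(i), it cannot distinguish $\Sigma=I$ from a uniformly rotated copy of any other matrix. Its information is useful mainly to someone who already knows the matrix approximately, such as an intruder who knows all records but one.

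### 2.2. A SEQUENCE OF RELEASES

Let generation $0$ be the original data. Obtain generation $t$ from generation $t-1$ by an equivariant summary-based synthesizer, using fresh randomness. The method and the sample size may vary with $t$ in any predetermined way. Write $R_T,N_T,D_T,\beta_T$ for the statistics (2.1) of generation $T$. The *shape* of $R_T$ is $R_T/|R_T|^{1/m}$, which is equivalent to the pair $(N_T,\bar D_T)$ with $\bar D_T=D_T/|D_T|^{1/m}$.

Let $\Omega_t$ be the residual matrix that the $t$-th synthesizer produces from the input $(\hat B,R)=(0,I)$. Put
$$\eta_t=E\min\{1,\log^2\operatorname{cond}\Omega_t\},$$
where $\operatorname{cond}$ is the ratio of the largest to the smallest eigenvalue.

**Theorem 2.2.** *Under (1.1), every such sequence of synthesizers falls into one of two cases.*

*(a) If $\sum_t\eta_t=\infty$, then $N_T$ converges in probability. Moreover, there are laws $\mathcal Q_T$, free of $(B,\Sigma)$, such that for every $(B,\Sigma)$*
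$$\|\mathcal L(N_T,\bar D_T)-\mathcal F_\Sigma\otimes\mathcal Q_T\|_{TV}\to0 .$$

*(b) If $\sum_t\eta_t<\infty$, then the shape of $R_T$ converges almost surely to a nonsingular matrix. It retains strictly more than the flag: no Markov kernels $\mathcal K_T$ satisfy $\|\mathcal L(N_T,\bar D_T)-\mathcal K_T\mathcal F_\Sigma\|_{TV}\to0$ for every $\Sigma$.*

*Proof.* See Appendix A. ∎

**Remark 2.2.** No moments or densities are required of the $\Omega_t$. For Plug-in Sampling with $n_t$ records in generation $t$, and fixed $m$ and $p$, the central limit theorem and the second moments of the Wishart law give $\eta_t\asymp1/n_t$. Case (a) then occurs exactly when $\sum_t1/n_t=\infty$.

## 3. ANALYSIS FOR REPEATED PLUG-IN SAMPLING AND FPPS

We now follow the whole dataset, including its scale and its regression coefficients. Each generation is a single imputation with the original design $X$, produced throughout by Plug-in Sampling or throughout by FPPS with $\nu+\alpha>2m$. Put
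$$r=\begin{cases}m&\text{for Plug-in Sampling},\\ \#\{1\le j\le m:2j<\alpha\}&\text{for FPPS}.\end{cases} \tag{3.1}$$
Let $\beta^{(1)}$ denote the first $m-r$ rows of $\beta$, and $\beta^{(2)}$ the last $r$ rows. The results are as follows.

1. The coefficients of the responses on one another always survive, and their limit is a flag with law $\mathcal F_{R(Y)}$.
2. The coefficients of the covariates survive in exactly the last $r$ of the $m$ regressions.
3. All other coefficients, and all residual variances, become independent of the surviving part and of the original data.
4. Under FPPS the surviving part has an explicit law. Given $\hat B$, $R$ and $XX'$, this law does not depend on $n$.

Results 1–3 are Theorem 3.1, and result 4 is Theorem 3.2.

**Theorem 3.1.** *In the setting of this section, fix any $Y$ with nonsingular $R=R(Y)$. Then $(N_T,\beta_T^{(2)})$ converges in probability to a limit $(N_\infty,\beta_\infty^{(2)})$, with $N_\infty\sim\mathcal F_R$. If $\mu_Y$ is the law of this limit, there are laws $\mathcal Q_T$, free of $Y$, such that*
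$$\big\|\mathcal L\big(N_T,\beta_T^{(2)};D_T,\beta_T^{(1)}\mid Y\big)-\mu_Y\otimes\mathcal Q_T\big\|_{TV}\to0 .$$

*Proof.* See Appendix A. ∎

To describe $\mu_Y$, let $(E_j)$ be the flag $N_\infty$, with $E_0=\{0\}$. Let $\Pi$ be any $r\times m$ matrix with kernel $E_{m-r}$, chosen as a function of $(E_1,\dots,E_{m-r})$. Put $R_\Pi=\Pi R\Pi'$ and $b_\infty=N_\infty\binom{0}{\beta_\infty^{(2)}}$. Given the flag, $\beta_\infty^{(2)}$ and $\Pi b_\infty$ determine each other. If $r=m$, one may take $\Pi=I$, and $b_\infty$ is the limit of $\hat B_T'$.

**Theorem 3.2.** *For FPPS with $\nu+\alpha>2m$ and $r\ge1$, the law $\mu_Y$ is generated in three successive steps.*

*(i) The subspaces $E_1,\dots,E_{m-r}$ are spanned by successive independent $N_m(0,R)$ vectors.*

*(ii) Given these, $\Gamma^{-1}\sim W_r(R_\Pi^{-1},\alpha-r-1)$.*

*(iii) Given (i) and (ii), the flag $(\Pi E_{m-r+1},\dots,\Pi E_{m-1})$ of $\mathbb R^r$ has law $\mathcal F_{\Gamma R_\Pi^{-1}\Gamma}$, and*
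$$\Pi b_\infty=\Pi\hat B'+(2\Gamma)^{1/2}Z\,(XX')^{-1/2},$$
*where $Z$ is an $r\times p$ standard normal matrix independent of everything else.*

*Proof.* See Appendix A. ∎

Table 1 lists the regimes.

**Table 1.** What survives repeated FPPS in addition to the flag.

| Prior exponent | Combinations $r$ | Degrees of freedom of $\Gamma^{-1}$ |
|---|---|---|
| $\alpha\le2$ | $0$ | – |
| $2<\alpha\le4$ | $1$ | $\alpha-2$ |
| $2j<\alpha\le2j+2$, $1\le j<m$ | $j$ | $\alpha-j-1$ |
| $\alpha>2m$ | $m$ | $\alpha-m-1$ |

The first row shows that Theorem 2.1 cannot be improved.

**Corollary 3.3.** *Let $\nu\ge2m-1$.*

*(a) For any proper prior on $(B,\Sigma)$ and any bounded loss, the supremum of the Bayes risk over all equivariant synthesizers equals the Bayes risk from one observation of $\mathcal F_\Sigma$.*

*(b) Let an intruder have any proper prior on datasets $Y$ with nonsingular $R(Y)$, and any bounded loss depending on $Y$. The supremum of the intruder's Bayes risk over all equivariant summary-based synthesizers equals the Bayes risk from one observation of $\mathcal F_{R(Y)}$.*

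*Both suprema are approached by repeated FPPS with $\alpha=2$.*

*Proof.* See Appendix A. ∎

**Remark 3.1.** One FPPS step adds to $\hat B$ a normal error with covariance $2\tilde\Sigma\otimes(XX')^{-1}$. For $\alpha>2m$, infinitely many steps therefore act on $\hat B$ like one step with $\nu$ replaced by zero in (1.2). The choice made in [12] for unbiasedness is $\alpha=2m+2$. With it, entry $(l,j)$ of the limit is distributed as
$$\hat B_{lj}+\big\{R_{jj}[(XX')^{-1}]_{ll}\big\}^{1/2}\,t_2,$$
where $t_2$ is a Student variable with two degrees of freedom.

**Remark 3.2.** The $M$ imputations of an FPPS release form one regression dataset of size $Mn$ [12, Appendix C]. If later generations keep that size, Theorems 3.1 and 3.2 apply with the pooled release as starting point.

## 4. THE LIMIT OF PRIVACY PROTECTION

We measure disclosure by mutual information, in nats, as in [5]. With $Y_{-i}$ denoting all records but the $i$-th, put
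$$\mathcal I=\frac1n\sum_{i=1}^nI(y_i;W),\qquad \mathcal I^{c}=\frac1n\sum_{i=1}^nI(y_i;W\mid Y_{-i}).$$
The first measure concerns an intruder who knows the population. The second concerns one who also knows the other records. Since the records are independent, $\mathcal I\le\mathcal I^c$. For an equivariant synthesizer neither depends on $(B,\Sigma)$.

**Theorem 4.1.** *(a) Under (1.1), every equivariant synthesizer, summary-based or not, satisfies*
$$\mathcal I\ \ge\ \frac{m(m^2-1)}{12\,n(n+m)} .$$

*(b) Suppose also that $\nu\ge\max(2m-1,m+5)$ and that $X$ keeps rank $p$ when any one column is deleted. Then $T$ generations of FPPS with $\alpha=2$, of which only the last is released, satisfy*
$$\lim_{T\to\infty}\mathcal I^c\ \le\ \frac{m(m^2-1)}{12\,(\nu-m-2)(\nu-m-4)} .$$

*(c) Let the errors $e_i$ be independent with a common density, not necessarily normal. Suppose that the family $\mathcal L(\exp(H/2)e_i)$, indexed by symmetric $H$, is differentiable in quadratic mean at $H=0$, with Fisher information at most $J\operatorname{tr}H^2/2$ in direction $H$. Then every equivariant synthesizer satisfies*
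$$\frac1n\sum_{i=1}^n\chi^2\big(\mathcal L(y_i,W)\,\big\|\,\mathcal L(y_i)\otimes\mathcal L(W)\big)\ \ge\ \frac{m(m^2-1)}{6Jn^2}.$$

*Proof.* See Appendix A. ∎

Suppose that $(m+p)/n\to0$ and that the rank condition in (b) holds. Parts (a) and (b) then show that the infimum of either measure over equivariant synthesizers is
$$(1+o(1))\,\frac{m(m^2-1)}{12n^2}.$$
In this regime the disclosure can be made to vanish if and only if $m^{3/2}/n\to0$. Table 2 evaluates the two bounds. They are negligible for a few responses and substantial for wide files.

**Table 2.** Bounds on the least attainable disclosure per record, for $p=10$.

| $n$ | $m$ | Lower bound | Upper bound |
|---|---|---|---|
| 1000 | 10 | 0.000081 | 0.000087 |
| 1000 | 100 | 0.075 | 0.106 |
| 1000 | 300 | 1.73 | 4.77 |
| 10000 | 300 | 0.0218 | 0.0240 |
| 10000 | 1000 | 0.75 | 1.04 |

## 5. CONCLUDING REMARKS

Within the affine-equivariant methods, the exchange of accuracy for protection observed in [12] has an end point. For $n-p\ge2m-1$ that end point is one random flag, simultaneously for all proper priors and bounded losses. An agency that needs more protection must give up equivariance, for instance by using a proper prior or noise on a public scale, or must release degenerate data.

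Repeated synthesis also preserves more than the collapse of the fitted covariance matrix suggests. Under FPPS, the number of combinations of responses whose coefficients survive increases by one each time $\alpha$ passes $2,4,\dots,2m$.

The results have limits. The convergence holds at each parameter value or dataset, and we give no rate. Theorem 2.2 concerns only the shape of the covariance matrix. For Plug-in Sampling we identify what survives, but we have no closed form for the law of the surviving coefficients.

## APPENDIX A. Proofs of the theorems and of Corollary 3.3

Let $\mathcal G$ be the group of pairs $g=(b,L)$, where $b$ is $m\times p$ and $L$ is lower triangular with positive diagonal. Its product is $(b,L)(\xi,U)=(b+L\xi,LU)$. As in (2.1), write $L=N(g)D(g)$ and $\beta(g)=N(g)^{-1}b$. For $h=(b_h,L_h)$,
$$\begin{aligned}N(hg)&=N(h)D(h)N(g)D(h)^{-1},\qquad D(hg)=D(h)D(g),\\ \beta(hg)&=N(hg)^{-1}b_h+D(h)\beta(g).\end{aligned} \tag{A.1}$$

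Given $r$, put $k=m-r$. Let $\mathcal G_0$ be the subgroup in which $L$ is diagonal and the last $r$ rows of $b$ vanish. Each $g$ factors as $g=s(g)f(g)$, where
$$s(g)=\Big(N\tbinom{0}{\beta^{(2)}},\,N\Big),\qquad f(g)=\Big(\tbinom{\beta^{(1)}}{0},\,D\Big)\in\mathcal G_0 .$$
For $\lambda\in\mathcal G_0$ we have $s(g\lambda)=s(g)$ and $f(g\lambda)=f(g)\lambda$. Geometrically, $s(g)$ records the flag of $L$ and the columns of $b$ modulo $E_k$. The element $s(hg)=s(h\,s(g))$ is its image under the affine map $h$.

A dataset determines $g=(\hat B',L)$ with $LL'=R$. An equivariant summary-based step multiplies $g$ on the right by an independent element $x_t=(\xi_t,U_t)$, namely its output from the input $(0,I)$. Here $U_tU_t'=\Omega_t$. We write $g_{t,T}=x_{t+1}\cdots x_T$, with components $L_{t,T}$, $N_{t,T}$, $D_{t,T}$ and $\beta_{t,T}$.

### Proof of Theorem 2.1

Write $Y=AY_0+B'X$, with $AA'=\Sigma$ and $Y_0$ standard normal. By equivariance, $R(W)$ is distributed as $A\Omega A'$, where $\Omega$ is the residual matrix released from $Y_0$. For orthogonal $O$, the matrix $OY_0$ has the law of $Y_0$, so $O\Omega O'$ has the law of $\Omega$. Lemma B.1(i) gives $\mathfrak f\sim\mathcal F_\Sigma$.

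For a summary-based synthesizer, write $Y=AY_0+\hat B'X$ with $AA'=R(Y)$. Both $Y_0$ and $OY_0$ have statistics $(0,I)$, so the same argument applies. In particular, each $\Omega_t$ is orthogonally invariant.

For the information we may take $\Sigma=I$. By Lemma B.1(iii) the score is $\operatorname{tr}(H\Psi)$. Its second moment is an orthogonally invariant quadratic form on the traceless symmetric matrices. That space is irreducible, so the form equals $C\operatorname{tr}H^2$. Summing over an orthonormal basis gives $C(m-1)(m+2)/2=m(m^2-1)/12$, which is the stated value. ∎

### Proof of Theorem 2.2

(a) Discard the component $b$ and normalize all triangular matrices to have determinant one. Then $s=N$ and $f=\bar D$. Count the sampling of the original data as the first step $x_1$. This step is the normalized Cholesky factor of a $W_m(I,\nu)$ matrix, so it has a density. The walk starts at the normalized Cholesky factor of $\Sigma$.

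Lemma B.3 gives hypothesis (a) of Lemma B.4, and shows that the limiting flag has law $\mathcal F_\Sigma$.

By Lemma B.2, $\|\mathcal L(aD_{t,T})-\mathcal L(D_{t,T})\|_{TV}\to0$ for each $t$ and each positive diagonal $a$ with $|a|=1$. The law $\mathcal Q_T=\mathcal L(D_{0,T})$ is a fixed mixture of the laws $\mathcal L(aD_{t,T})$. Since $\lambda f(hg_{t,T})=\lambda D(h)D_{t,T}$, hypothesis (b) of Lemma B.4 holds too. That lemma gives the claim.

(b) Let $\hat\Omega_t=m\Omega_t/\operatorname{tr}\Omega_t$, with Cholesky factor $\hat U_t$. By invariance $E\hat\Omega_t=I$. Hence $(\hat U_1\cdots\hat U_T)(\hat U_1\cdots\hat U_T)'$ is a positive semidefinite martingale, and it converges almost surely.

Hoeffding's lemma, applied to the logarithms of the eigenvalues, gives
$$0\le-\log|\hat\Omega_t|\le\tfrac m8\log^2\operatorname{cond}\Omega_t .$$
The right side is almost surely summable because $\sum_t\eta_t<\infty$. So the limit is nonsingular, and the shape converges.

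Consequently there is $c$ such that $P(\operatorname{cond}R_T>c)\le1/4$ for all $T$ when $\Sigma=I$. We have $\operatorname{cond}(ARA')\ge\operatorname{cond}(AA')/\operatorname{cond}R$. The same probability is therefore at least $3/4$ whenever $\operatorname{cond}\Sigma>c^2$.

Fix such a $\Sigma$. By Lemma B.1(i), the Haar average of $\mathcal F_{O\Sigma O'}$ is $\mathcal F_I$. If the kernels $\mathcal K_T$ existed, dominated convergence would make the Haar average of these probabilities asymptotically equal to the probability at $\Sigma=I$. This is a contradiction. ∎

### Proof of Theorem 3.1

Replacing $X$ by $(XX')^{-1/2}X$ multiplies $\hat B'$ on the right by $(XX')^{1/2}$. So assume $XX'=I$. The steps are independent copies of
$$x=(\xi,U)=(\zeta PZ,\;PV),$$
where $P,V,Z$ are independent. The matrix $Z$ is standard normal, and $V$ is the Cholesky factor of a $W_m(I,\nu)$ matrix. For Plug-in Sampling, $\zeta=1$ and $P=I/\sqrt\nu$. For FPPS, $\zeta=\sqrt2$ and $P$ is lower triangular with $(PP')^{-1}\sim W_m(I,\kappa)$. In both cases $x$ has a density.

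By Bartlett's decomposition [13, Theorem 3.2.14], the $V_{ii}^2\sim\chi^2_{\nu-i+1}$ are independent. For FPPS, so are the $P_{ii}^{-2}\sim\chi^2_{\kappa-m+i}$.

Put $\gamma_i=E\log U_{ii}$. These exponents decrease strictly in $i$. For Plug-in Sampling all are negative, by Jensen's inequality. For FPPS, $\gamma_i<0$ if and only if $\nu-i+1<\kappa-m+i$, that is, $2(m+1-i)<\alpha$. Thus
$$\gamma_1>\dots>\gamma_k\ge0>\gamma_{k+1}>\dots>\gamma_m. \tag{A.2}$$
We verify the two hypotheses of Lemma B.4.

*Step 1: the surviving part converges.* Since $\eta_t$ is a positive constant, Lemma B.3 shows that $N_{t,T}\to N_{t,\infty}\sim\mathcal F_I$ in probability. By (A.1), $N_{0,T}^{-1}L_{0,t}=D_{0,t}N_{t,T}^{-1}$. Hence
$$\beta_{0,T}=\sum_{t=0}^{T-1}D_{0,t}\,N_{t,T}^{-1}\,\xi_{t+1}. \tag{A.3}$$

Choose $\varepsilon\in(0,1/2)$ so small that $E\|\xi\|^{2\varepsilon}<\infty$ and $EU_{ii}^\varepsilon\le q<1$ for all $i>k$. By Lemma B.3 and Cauchy–Schwarz, $E\|N_{t,T}^{-1}\xi_{t+1}\|^\varepsilon$ is bounded in $t$ and $T$. This factor is independent of $D_{0,t}$. So the last $r$ rows of term $t$ in (A.3) have $\varepsilon$-th moment at most $Cq^t$, uniformly in $T$.

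Each term converges in probability as $T\to\infty$. Hence $\beta_{0,T}^{(2)}$ converges in probability, and so does $s(g_{0,T})$. The same holds for $s(g_{1,T})$.

*Step 2: translations of $\beta^{(1)}$ are forgotten.* Fix $t$, $\lambda\in\mathcal G_0$ and $h\in\mathcal G$. Put $a=D(\lambda)D(h)$, regarded as the element $(0,a)$ of $\mathcal G_0$. We claim that
$$\big\|\mathcal L\big(\lambda f(hg_{t,T})\big)-\mathcal L\big(a\,f(g_{t,T})\big)\big\|_{TV}\to0. \tag{A.4}$$
This is trivial if $k=0$, so let $k\ge1$. By (A.1), the first variable is obtained from the second by replacing $\beta_{t,T}^{(1)}$ with $\beta_{t,T}^{(1)}+v_T$. Here $v_T$ is a fixed continuous function of $N_{t,T}$, and is therefore tight.

Condition on all the $P_u$ and $V_u$, and let a superscript $11$ denote the leading $k\times k$ block. The matrix $N_{t,T}^{11}\beta_{t,T}^{(1)}$ has independent $N_k(0,\zeta^2K_{t,T})$ columns, where
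$$K_{t,T}=\sum_{u=t+1}^T(L_{t,u-1}P_u)^{11}\big\{(L_{t,u-1}P_u)^{11}\big\}' .$$
Since $N_{t,T}^{11}v_T$ is tight, it suffices to show that the least eigenvalue of $K_{t,T}$ tends to infinity almost surely.

The least eigenvalue of term $u$ is at least
$$\min_{i\le k}(D_{t,u-1})_{ii}^2\Big/\big(\|N_{t,u-1}^{-1}\|^2\|P_u^{-1}\|^2\big).$$
By (A.2), the law of large numbers and the central limit theorem, the numerator exceeds $1$ with limiting probability at least $1/2$. The denominator is tight. So for some $\varepsilon'>0$, the ratio exceeds $\varepsilon'$ with probability at least $1/4$ for all large $u$. It then does so infinitely often with probability at least $1/4$, and on that event the least eigenvalue of $K_{t,T}$ diverges.

Divergence is a tail event, because $K_{t,T}=K_{t,u}+L_{t,u}^{11}K_{u,T}(L_{t,u}^{11})'$. By Kolmogorov's law it has probability one. This proves (A.4).

*Step 3: scales are forgotten.* Let $\mathcal Q_T=\mathcal L(f(g_{0,T}))$ and take $u>t$. Apply (A.4) from time $u$, conditionally on the first $u$ steps, to both $\lambda f(hg_{t,T})$ and $f(g_{0,T})$. This gives
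$$\limsup_{T\to\infty}\big\|\mathcal L(\lambda f(hg_{t,T}))-\mathcal Q_T\big\|_{TV}\le\big\|\mathcal L(aD_{t,u})-\mathcal L(D_{0,t}D_{t,u})\big\|_{TV}.$$
The coordinates of $\log D_{t,u}$ are independent random walks whose steps have a density and finite variance. By the central limit theorem in total variation, their laws are asymptotically invariant under each fixed shift. Hence the right side tends to zero as $u\to\infty$.

Lemma B.4, started at $g=(\hat B',L)$, now proves the theorem. ∎

### Proof of Theorem 3.2

Again let $XX'=I$. Let $\mu_{b,R}$ be the law defined by (i)–(iii), with $b$ in place of $\hat B'$. It is a law for a flag together with a matrix modulo $E_k$. It does not depend on the choice of $\Pi$, and it is equivariant under affine maps. In particular, under $\mu_{0,I}$ the flag has law $\mathcal F_I$.

We first show that one FPPS step, from $(b,R)$ to $(b_1,R_1)$, preserves this family:
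$$E\,\mu_{b_1,R_1}=\mu_{b,R}. \tag{A.5}$$
Draw a flag, a matrix $\Gamma_1$ and $\Pi b_\infty$ according to $\mu_{b_1,R_1}$. We have $b_1=b+(2\tilde\Sigma)^{1/2}Z_1$, with $Z_1$ independent of $(\tilde\Sigma,R_1)$. So $\Pi b_\infty$ has the form required in (iii), with
$$\Gamma=\Pi\tilde\Sigma\Pi'+\Gamma_1 .$$
Two applications of Lemma B.1(i) give (i). It remains to find the law of $\Gamma$ and of the flag in $\mathbb R^r$.

*Conditioning on $E_1,\dots,E_k$.* Choose orthonormal coordinates whose first $j$ axes span $E_j$ for each $j\le k$, and take $\Pi=(0,I_r)$. Put $S=\tilde\Sigma_{22}$ and $S_1=(R_1)_{22}$. By Lemma B.1(ii), the likelihood of $E_1,\dots,E_k$ is $|S_1|^{-k/2}$ times a function of the Schur complement $(R_1)_{11\cdot2}$.

Apply the Wishart partition theorem [13, Theorem 3.2.10] to $\tilde\Sigma^{-1}$ and then to $R_1$. Before conditioning, $(S,S_1)$ is independent of $(\tilde\Sigma_{11\cdot2},(R_1)_{11\cdot2})$, with $S^{-1}\sim W_r(R_\Pi^{-1},\kappa-k)$ and $S_1\mid S\sim W_r(S,\nu)$. Multiplying their density by $|S_1|^{-k/2}$ gives the conditional law
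$$S^{-1}\sim W_r(R_\Pi^{-1},\kappa),\qquad S_1\mid S\sim W_r(S,\nu'),\qquad \nu'=\nu-k\ge r .$$
Moreover $\Gamma_1^{-1}\mid S,S_1\sim W_r(S_1^{-1},\delta)$, where $\delta=\alpha-r-1>r-1$. Note that $\kappa=\nu'+\delta$.

*The law of $\Gamma=S+\Gamma_1$.* Multiplying these three densities shows that
$$S_1\mid S,\Gamma_1\sim W_r\big((S^{-1}+\Gamma_1^{-1})^{-1},\kappa\big). \tag{A.6}$$
It also shows that $(S,\Gamma_1)$ has density proportional to
$$|S|^{-(\nu'+r+1)/2}\,|\Gamma_1|^{(\nu'-r-1)/2}\,|\Gamma|^{-\kappa/2}\,e^{-\operatorname{tr}(R_\Pi S^{-1})/2}.$$
Put $A_1=\Gamma^{-1}$ and $A_2=S^{-1}-\Gamma^{-1}$. The Jacobian is $|S|^{r+1}|\Gamma|^{r+1}$, and $|\Gamma_1|=|S||A_2||\Gamma|$. So $(A_1,A_2)$ has density proportional to
$$|A_1|^{(\delta-r-1)/2}\,|A_2|^{(\nu'-r-1)/2}\,e^{-\operatorname{tr}\{R_\Pi(A_1+A_2)\}/2}.$$
Thus $A_1\sim W_r(R_\Pi^{-1},\delta)$ and $A_2\sim W_r(R_\Pi^{-1},\nu')$ are independent. This gives (ii).

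*The flag in $\mathbb R^r$.* Given $(S,S_1,\Gamma_1)$, this flag has law $\mathcal F_{\Gamma_1S_1^{-1}\Gamma_1}$. Average over $S_1$, using (A.6) and Lemma B.1(i). The parameter becomes
$$\Gamma_1(S^{-1}+\Gamma_1^{-1})\Gamma_1=\Gamma_1S^{-1}\Gamma=\Gamma A_2\Gamma .$$
Averaging over $A_2$, by the same lemma, turns it into $\Gamma R_\Pi^{-1}\Gamma$. This proves (A.5).

*Identification of the limit.* Let $s'\sim\mu_{0,I}$ be independent of the walk. By (A.5) and equivariance, $s(g_{0,T}s')\sim\mu_{0,I}$ for every $T$. By Lemma B.3, its flag converges to $N_{0,\infty}$.

The matrix $\beta(g_{0,T}s')$ is given by (A.3) with $N_{t,T}$ replaced by $N(g_{t,T}s')$, plus the term $D_{0,T}\beta(s')$. The last $r$ rows of this extra term tend to zero. The matrices $N(g_{t,T}s')$ have law $\mathcal F_I$ and converge to $N_{t,\infty}$.

The estimates following (A.3) therefore show that $s(g_{0,T}s')$ and $s(g_{0,T})$ have the same limit. That limit has law $\mu_{0,I}$, and equivariance completes the proof. ∎

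### Proof of Corollary 3.3

By Theorem 2.1, any rule based on the flag can be applied to the release. So the Bayes risk of the release is at most that of the flag.

Conversely, $\alpha=2$ satisfies $\nu+\alpha>2m$ and gives $r=0$. The $T$-fold iterate of FPPS is equivariant and summary-based. Given its sufficient statistics, generation $T$ has a law free of $Y$. By Theorem 3.1, it can therefore be simulated from a flag with law $\mathcal F_{R(Y)}$, with a total variation error tending to zero for each $Y$. Dominated convergence gives (b). Averaging over $Y$, and using $E\mathcal F_{R(Y)}=\mathcal F_\Sigma$, gives (a). ∎

### Proof of Theorem 4.1

Let $\rho_j$ and $\Psi$ be as in Lemma B.1(iii), and put $c_m=m(m^2-1)/12$. By equivariance take $B=0$, and in the normal case also $\Sigma=I$.

*A score identity.* Let $H$ run over an orthonormal basis of the symmetric matrices, and put
$$v(\mathfrak f)=\sum_H\frac{d}{d\varepsilon}\operatorname{tr}\big\{H\,\Psi\big(\exp(\varepsilon H/2)\,\mathfrak f\big)\big\}\Big|_{\varepsilon=0}.$$
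This does not depend on the basis, and $\Psi(O\mathfrak f)=O\Psi(\mathfrak f)O'$. So $v$ is orthogonally invariant, hence constant. By Lemma B.1(iii), its mean under $\mathcal F_I$ is $\sum_HE\{\operatorname{tr}(H\Psi)\}^2=c_m$. Thus $v\equiv c_m$.

Now let $\mathfrak f$ be the flag drawn from the release, and let $\mathsf S(e)$ be the score matrix of one error vector. By equivariance, multiplying the errors by $\exp(\varepsilon H/2)$ multiplies $\mathfrak f$, in law, by the same matrix. Since $\Psi$ is bounded, we may also differentiate $E\operatorname{tr}(H\Psi)$ through the likelihood of the data. Summing over $H$ gives
$$\sum_{i=1}^nE\operatorname{tr}\{\mathsf S(e_i)\Psi\}=c_m. \tag{A.7}$$

(c) If $e_i$ and $\Psi$ were independent, $\operatorname{tr}\{\mathsf S(e_i)\Psi\}$ would have mean zero and variance at most $Jc_m/2$. Let $\chi_i^2$ be the $i$-th divergence in the statement. By Cauchy–Schwarz and data processing, term $i$ of (A.7) is at most $(\chi_i^2Jc_m/2)^{1/2}$. Hence $n^{-1}\sum_i\chi_i^2\ge2c_m/(Jn^2)$.

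(a) Here $\mathsf S(e)=(ee'-I)/2$ and $\operatorname{tr}\Psi=0$, so $\sum_iE\,e_i'\Psi e_i=2c_m$. Let $0<z<1/m$. The $\rho_j$ are symmetric about zero, so for independent $e_i$ and $\Psi$
$$\log Ee^{z\,e_i'\Psi e_i}=-\tfrac14\sum_j\log(1-4z^2\rho_j^2)\le\frac{z^2c_m}{1-z^2m^2}.$$
The Donsker–Varadhan inequality with $z=1/(n+m)$ gives
$$\mathcal I\ge\frac{2c_m}{n(n+m)}-\frac{c_m}{n(n+2m)}\ge\frac{c_m}{n(n+m)}.$$

(b) Let $Y^\circ$ be $Y$ with $y_i$ replaced by its least squares prediction from the other records, and put $R^\circ=R(Y^\circ)$. Then $R=R^\circ+ee'$, where $e\sim N_m(0,I)$ is independent of $R^\circ\sim W_m(I,\nu-1)$. So $\tau=e'(R^\circ)^{-1}e$ is a ratio of independent $\chi^2_m$ and $\chi^2_{\nu-m}$ variables, and
$$E\tau^2=\frac{m(m+2)}{(\nu-m-2)(\nu-m-4)}. \tag{A.8}$$
Let $P_Y^T$ be the law of the sufficient statistics of generation $T$. Since $Y^\circ$ is a function of $Y_{-i}$,
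$$I(y_i;W\mid Y_{-i})\le E\,\mathrm{KL}(P_Y^T\|P_{Y^\circ}^T).$$

The divergence decreases in $T$. It is bounded by the divergence between the two posteriors (1.2). That bound is at most a constant times $\tau$, because the two matrices $\hat B'$ differ by $e$ times a fixed row vector.

The ratio $\ell=d\mathcal F_R/d\mathcal F_{R^\circ}$ is bounded, by Lemma B.1(ii). Theorem 3.1 therefore shows that $\ell_T=dP_Y^T/dP_{Y^\circ}^T$ satisfies $\int|\ell_T-\ell(N_T)|\,dP_{Y^\circ}^T\to0$. Each $\ell_T$ is a conditional expectation of $\ell_1$, so the variables $\ell_T\log\ell_T$ are uniformly integrable. The divergence thus converges to $\mathrm{KL}(\mathcal F_R\|\mathcal F_{R^\circ})$, and its expectation converges by domination.

To bound this limit, transform so that $R=I$. Then $(R^\circ)^{-1}=I+\tau uu'$ for a unit vector $u$. Let $F_j\sim\mathrm{Beta}(j/2,(m-j)/2)$ be the squared length of the projection of $u$ on $E_j$. By (B.2), and since $\sum_{j<m}EF_j=(m-1)/2$,
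$$\mathrm{KL}(\mathcal F_R\|\mathcal F_{R^\circ})=\sum_{j=1}^{m-1}E\big\{\log(1+\tau F_j)-F_j\log(1+\tau)\big\}.$$
As a function of $F_j$, the expression in braces vanishes at $0$ and $1$ and has second derivative at least $-\tau^2$. It is therefore at most $\tau^2F_j(1-F_j)/2$. Hence
$$\mathrm{KL}(\mathcal F_R\|\mathcal F_{R^\circ})\le\frac{\tau^2}2\sum_{j=1}^{m-1}\frac{j(m-j)}{m(m+2)}=\frac{\tau^2(m^2-1)}{12(m+2)}.$$
Together with (A.8), this proves (b). ∎

## APPENDIX B. Details on the auxiliary results

### B.1. The flag distribution

**Lemma B.1.** *(i) If $\Omega$ is a random positive definite matrix with orthogonally invariant law and $A$ is nonsingular, then $E\mathcal F_{A\Omega A'}=\mathcal F_{AA'}$.*

*(ii) For $k\le m$, let $Q$ be an $m\times k$ matrix with orthonormal columns, the first $j$ of which span $E_j$. Let $t_1,\dots,t_k$ be the diagonal of the Cholesky factor of $Q'\Sigma^{-1}Q$. The density of $(E_1,\dots,E_k)$ under $\mathcal F_\Sigma$, relative to $\mathcal F_I$, is*
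$$|\Sigma|^{-k/2}\prod_{j=1}^kt_j^{-(m+k+1-2j)}. \tag{B.1}$$
*For $k=m$, with $Q_j$ the first $j$ columns of $Q$, this equals*
$$|\Sigma|^{-(m-1)/2}\prod_{j=1}^{m-1}|Q_j'\Sigma^{-1}Q_j|^{-1}. \tag{B.2}$$

*(iii) Put $\rho_j=(m+1-2j)/2$ and, for $k=m$, $\Psi=Q\operatorname{diag}(\rho_1,\dots,\rho_m)Q'$. The score of $\mathcal F_\Sigma$ at $\Sigma=I$ in direction $H$ is $\operatorname{tr}(H\Psi)$. Moreover $\operatorname{tr}\Psi=0$ and $\operatorname{tr}\Psi^2=m(m^2-1)/12$.*

*Proof.* (i) The orthogonal group acts transitively on flags, so $\mathcal F_I$ is the only invariant law. Hence $E\mathcal F_\Omega=\mathcal F_I$. Now apply $A$.

(ii) Write the first $k$ normal columns as $QC$, with $C$ upper triangular. The Jacobian is $\prod_jC_{jj}^{m-j}$ [13, Theorem 2.1.13]. The density of $Q$ is thus proportional to
$$|\Sigma|^{-k/2}\int e^{-\operatorname{tr}(C'Q'\Sigma^{-1}QC)/2}\prod_jC_{jj}^{m-j}\,dC .$$
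Write $Q'\Sigma^{-1}Q=K'K$ with $K$ upper triangular, and replace $C$ by $K^{-1}C$. This substitution has Jacobian $\prod_jt_j^{-(k-j+1)}$, which gives (B.1). For $k=m$ we have $|\Sigma|^{-1/2}=\prod_jt_j$. So (B.1) equals $\prod_j(t_j^2)^{-\rho_j}$, which is (B.2).

(iii) At $\Sigma=I+\varepsilon H$ we have $t_j^2=1-\varepsilon(Q'HQ)_{jj}+O(\varepsilon^2)$. Substitute this in $\prod_j(t_j^2)^{-\rho_j}$. ∎

### B.2. Products of orthogonally invariant steps

In the next two lemmas, $\Omega_t=U_tU_t'$ are independent and orthogonally invariant, with $\sum_t\eta_t=\infty$. We write $U_{t+1}\cdots U_T=N_{t,T}D_{t,T}$.

**Lemma B.2.** *Fix $t$. For every positive diagonal $a$ with $|a|=1$, we have $\|\mathcal L(aD_{t,T})-\mathcal L(D_{t,T})\|_{TV}\to0$. For every $i<m$, the ratio $(D_{t,T})_{i+1,i+1}/(D_{t,T})_{ii}$ tends to zero in probability.*

*Proof.* Take $t=0$ and fix $i<m$. For a positive definite $\Omega$, let $\Delta_j$ be its leading minors. Form the Schur complement of its leading block of order $i-1$. Let $\sigma e^{\pm w}$, with $w\ge0$, be the eigenvalues of the leading $2\times2$ block of that complement.

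Conjugate $\Omega$ by a uniform rotation $O_\phi$ of the coordinates $i$ and $i+1$. Among the minors only $\Delta_i$ changes, and the Cholesky diagonal becomes
$$U_{ii}^2=\sigma\Theta,\qquad U_{i+1,i+1}^2=\sigma/\Theta,\qquad \Theta=\cosh w+\sinh w\cos\psi, \tag{B.3}$$
with $\psi$ uniform on the circle. Note that $E(1/\Theta)=1$.

We first show that, for orthogonally invariant $\Omega$,
$$E\min(1,w^2)\ge c\,E\min(1,\log^2\operatorname{cond}\Omega), \tag{B.4}$$
where $c>0$ depends only on $m$. Condition on the eigenvalues, so that $\Omega=O'\Lambda O$ with $O$ Haar. Let $F(O)$ be $\Delta_i(O'\Lambda O)$ divided by its maximum over $O$.

The minimum of $F$ is the product of the $i$ smallest eigenvalues divided by the product of the $i$ largest. This is at most $1/\operatorname{cond}\Omega$. Hence
$$\max F-\min F\ge(1-e^{-1})\min(1,\log\operatorname{cond}\Omega).$$
The function $F$ lies in the finite-dimensional space of polynomials of degree at most $2i$ on $O(m)$ that are right invariant under $O(i)\times O(m-i)$. That subgroup and the rotations $O_\phi$ generate $O(m)$. So the seminorm $\{E|F(OO_\phi)-F(O)|^2\}^{1/2}$ vanishes on this space only for constants. It is therefore at least a fixed multiple of $\max F-\min F$.

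By (B.3) and $F\le1$, we have $|F(OO_\phi)-F(O)|\le\min(1,2w)$. This proves (B.4). By independence, $\sum_t\min(1,w_t^2)=\infty$ almost surely.

Now rotate every $\Omega_t$ independently, which leaves the joint law unchanged, and condition on the unrotated matrices. The only remaining randomness in $\log D_{0,T}$ is $S_T=\sum_{t\le T}\log\Theta_t$. It enters coordinate $i$ as $S_T/2$ and coordinate $i+1$ as $-S_T/2$.

The variable $\cos\psi$ has density at least $1/\pi$ on $[0,1]$. So for $w>0$, $\log\Theta$ has density at least $1/(\pi\tanh w)$ on an interval of length
$$l=\log(1+\tanh w)\ge(\log2)\tanh w .$$
Since $(\log2)/\pi>1/5$, we may generate each $\log\Theta_t$ as a uniform variable on its interval with probability $1/5$, independently over $t$. The sum of $l_t^2$ over the selected times diverges almost surely.

Condition also on the selection and on the unselected values. Then $S_T$ is a constant plus a sum $S_T'$ of centred uniform variables, which are uniformly bounded and whose total variance diverges. The law of $S_T'$ is symmetric and unimodal. Its distance from its shift by $y$ is therefore $P(|S_T'|\le|y|/2)$, which tends to zero by Lindeberg's theorem.

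This gives asymptotic invariance under opposite shifts of coordinates $i$ and $i+1$. As $i$ varies, these shifts generate all shifts with sum zero, which proves the first claim.

The ratio in the second claim is $e^{-S_T}$. It has mean one, so it exceeds $K$ with probability at most $1/K$. By asymptotic shift invariance, $S_T$ falls in any fixed bounded interval with vanishing probability. Hence the ratio tends to zero in probability. ∎

**Lemma B.3.** *Let $N'\sim\mathcal F_I$ be independent of the steps, and let $N'_{t,T}$ be the flag of $U_{t+1}\cdots U_TN'$. Then $N'_{t,T}\sim\mathcal F_I$. Both $N_{t,T}$ and $N'_{t,T}$ converge in probability to the same limit $N_{t,\infty}\sim\mathcal F_I$. Every off-diagonal entry of their inverses exceeds $y>0$ in absolute value with probability at most $2/y$.*

*Proof.* The law of $N'_{t,T}$ follows from Lemma B.1(i), applied once for each step.

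Consider the first $i$ entries of row $i$ of $(N')^{-1}$. They form the vector with last entry $1$ that is orthogonal to $i-1$ independent standard normal vectors in $\mathbb R^i$. This vector is distributed as $(z_1/z_i,\dots,z_{i-1}/z_i,1)$ for standard normal $z$. So its off-diagonal part is symmetric, with standard Cauchy entries. This gives the bound for $N'_{t,T}$.

We have $N'_{t,T}=N_{t,T}D_{t,T}N'D_{t,T}^{-1}$. Given the steps, row $i$ of its inverse is therefore row $i$ of $N_{t,T}^{-1}$ plus a symmetric vector. So the tails of the entries of $N_{t,T}^{-1}$ are at most twice the Cauchy tail. In particular the family $(N_{t,T})$ is tight.

For $t<u<T$,
$$N_{t,T}=N_{t,u}\,\big(D_{t,u}N_{u,T}D_{t,u}^{-1}\big).$$
By tightness and Lemma B.2, the bracket tends to $I$ in probability as $u\to\infty$, uniformly in $T$. Hence $N_{t,T}$ is Cauchy in probability. Likewise $D_{t,T}N'D_{t,T}^{-1}\to I$, so $N'_{t,T}$ has the same limit. ∎

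### B.3. Separation of the surviving and forgotten parts

**Lemma B.4.** *Let $x_1,x_2,\dots$ be independent elements of $\mathcal G$, and let $x_1$ have a density. Assume:*

*(a) $s(g_{1,T})$ converges in probability to some $s_*$;*

*(b) there are laws $\mathcal Q_T$ with $\|\mathcal L(\lambda f(hg_{t,T}))-\mathcal Q_T\|_{TV}\to0$ for all fixed $t\ge1$, $\lambda\in\mathcal G_0$ and $h\in\mathcal G$.*

*Then, for each $g\in\mathcal G$, the walk $G_T=g\,g_{0,T}$ satisfies $s(G_T)\to s(gx_1s_*)$ in probability and*
$$\big\|\mathcal L\big(s(G_T),f(G_T)\big)-\mathcal L\big(s(gx_1s_*)\big)\otimes\mathcal Q_T\big\|_{TV}\to0 .$$
*The same holds in the group of lower triangular matrices with positive diagonal and determinant one, with $s=N$ and $f=D$.*

*Proof.* Write $s_t=s(g_{1,t})$. The first claim follows from $s(G_T)=s(gx_1s_T)$ and continuity.

Put $\omega(h)=\|\mathcal L(x_1h)-\mathcal L(x_1)\|_{TV}$. Translation is continuous in $L^1$, so $\omega$ is bounded, continuous and zero at the identity. Compare
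$$G_T=g\,x_1\,(s_Ts_t^{-1})\,s_t\,f(g_{1,T})\qquad\text{with}\qquad G_T^*=g\,x_1\,s_t\,f(g_{1,T}).$$
Conditioning on $x_2,\dots,x_T$ shows that their laws differ by at most $E\omega(s_Ts_t^{-1})$.

With $h_t=gx_1s_t$, we have $s(G_T^*)=s(h_t)$ and $f(G_T^*)=f(h_t)f(g_{1,t}g_{t,T})$. Condition on $x_1,\dots,x_t$ and use (b) with dominated convergence. The law of this pair approaches $\mathcal L(s(h_t))\otimes\mathcal Q_T$ as $T\to\infty$.

Finally, $\mathcal L(s(h_t))$ is within $E\omega(s_*s_t^{-1})$ of $\mathcal L(s(gx_1s_*))$. The upper limit of the distance in the statement is therefore at most $2E\omega(s_*s_t^{-1})$. By (a), this tends to zero as $t\to\infty$. ∎
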